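# Quadratically Constrained Myopic Adversarial Channels with Sub-Logarithmic Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter of power $P$ faces a jammer of power $N$ who sees the whole length-$n$ codeword through Gaussian noise of variance $\sigma^2$. Over a range of parameters, Zhang, Vatedka, Jaggi and Sarwate reach the randomized-coding capacity of this channel with a key of $\Theta(\log n)$ bits, and they ask for a lower bound on the key length. Under average error, we show that the answer depends on whether this capacity exceeds that of the jammer's observation channel. If it does, any key length tending to infinity suffices. If it is smaller, then codes with $K$ keys and $n_A$ private encoder bits do no better than keyless sphere packings whenever $K(n_A+1)=o(n)$.

This product bound is tight. For $\max\{P/2,(P+\sigma^2)/4\}<N<\min\{P,P/2+\sigma^2/4\}$, the capacity is zero if $K(n_A+1)=o(n)$, and positive if $K\to\infty$ and $K(n_A+1)/n\to\infty$. With linearly many private bits, any $K\to\infty$ gives a positive rate for all $N<P/2+\sigma^2/4$. For $K=o(n)$, we prove that this threshold is optimal among decoders that tolerate an additional perturbation of norm $\omega(\sqrt K)$.

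## I. Introduction and prior work

Alice wishes to convey a message to Bob in $n$ uses of a real-valued channel, and a jammer, James, wishes to prevent this. James knows the code and overhears a noisy copy of the entire transmission before he acts. Both Alice and James have limited power. A secret key shared by Alice and Bob helps, and we ask how short it can be.

Blachman [2] studied the *omniscient* James, whose copy is noiseless. Without a key, this is a sphere-packing problem. The *oblivious* James, who sees nothing, was treated by Hughes and Narayan [3] and by Csiszár and Narayan [4]. For the *myopic* James in between, Sarwate [5] found the capacity with unlimited key. Discrete versions appear in [6], [7] and in the survey [8].

Zhang et al. [1] reach Sarwate's capacity with no key in one parameter region, with $\Theta(\log n)$ key bits in a larger one, and with $\Theta(n)$ bits elsewhere. Their converses either assume that there is no key or hold for every key length, so they do not distinguish between growing keys. They ask for a lower bound on the key length [1, Sec. XII, item 6], and suggest in a footnote that private randomness may help Alice. We show that these two questions are linked.

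The model is that of [1]. The message $m\in[M]$, the key $k\in[K]$ and Alice's private seed $r\in[T]$ are independent and uniform, where $K=2^{n_{\rm key}}$ and $T=2^{n_A}$. Alice sends $x=x(m,k,r)\in\mathbb R^n$ with $\|x\|^2\le nP$. James sees $z=x+\sigma w$, where $\sigma>0$ and $w$ is standard Gaussian. Using $z$ and his own randomness, he picks a *legal* vector $s$, meaning $\|s\|^2\le nN$. Bob receives $y=x+s$ and outputs $\mathrm{Dec}(y,k)$. The error probability $P_e$ is the supremum of $\Pr(\mathrm{Dec}(y,k)\ne m)$ over James's strategies.

Given sequences $K=K(n)$ and $n_A=n_A(n)$, the capacity $C$ is the supremum of the rates $R$ for which there are codes with $M\ge e^{nR}$ and $P_e\to0$.

### A. Organization of the paper

Sec. II summarizes the results and methods, and Sec. III relates them to earlier work. Notation and tools are in Secs. IV and V. The results are stated in Sec. VI and proved in Secs. VII–X. Sec. XI lists what remains open. Three basic lemmas are proved in the Appendix.

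## II. Overview of results and proof techniques

### A. Overview of results

Let $C_{\rm rand}$ be the capacity with unlimited key, and $C_{\rm omni}(N)$ the sphere-packing rate. Let $R_{\rm LD}=\frac12\ln\frac PN$ be the omniscient list-decoding capacity. The capacity $C_{\rm rand}$ exceeds that of James's observation channel exactly when $N<N_0$, where
$$
N_0=\begin{cases}P\sigma^2/(P+\sigma^2),&\sigma^2\le P,\\ (P+\sigma^2)/4,&\sigma^2\ge P.\end{cases}
$$
In that case we call James *sufficiently myopic*.

| Result | Jammer power | Randomness | Capacity |
|---|---|---|---|
| Lemma 3 (known method) | $N<P$ | $K/n\to\infty$, $n_A=0$ | $C\ge R_{\rm LD}$ |
| Theorem 1 | $N>N_0$ | $K(n_A+1)=o(n)$ | $C=C_{\rm omni}(N)$ |
| Theorem 2 | any | $K\to\infty$, $K(n_A+1)/n\to\infty$ | $C\ge C_{\rm omni}(\max\{N/2,\,N-\sigma^2/4\})$ |
| Theorem 3 | $N<N_0$ | $K\to\infty$, $n_A=0$ | $C=C_{\rm rand}$ |
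| Theorem 4(a) | $N<P/2+\sigma^2/4$ | $K\to\infty$, $n_A=\Omega(n)$ | $C>0$ |
| Theorem 4(b) | $N>P/2+\sigma^2/4$ | $K=o(n)$, any $n_A$ | zero for decoders with margin $\omega(\sqrt K)$ |

- **Deterministic encoders.** Wherever [1] reaches $C_{\rm rand}$ with a logarithmic key, and $N\neq N_0$, either every growing key suffices or $\log_2n-O(1)$ bits are necessary.
- **Key versus private randomness.** In an open parameter region, an encoder with $n^\beta$ private bits, $0\le\beta<1$, needs exactly $(1-\beta+o(1))\log_2n$ key bits to communicate at a positive rate.
- **A threshold for short keys.** The attack $s=(x'-z)/2$, where $x'$ is a decoy codeword, costs $P/2+\sigma^2/4$. It is shown in [1] to be suboptimal without a key. For growing keys with $K=o(n)$, linear private randomness and decoders with a margin, its cost is the exact threshold.

### B. Proof techniques for converse results

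*1) Pushing under all keys at once.* When $N>N_0$, James can locate the codeword to within squared distance about $n_A+1$, even though he may not learn the key. He pushes halfway to a second location. For every key, he also tosses coins to decide whether to add a sample of the small unknown offset at either location. This symmetrizes the channel under the true key with constant probability, at an extra energy of $O(K(n_A+1))$.

*2) Reflection.* Under $s=(x'-z)/2$, Bob receives James's own noise with its sign reversed. A decoder with a margin then cannot tell apart keys that James cannot tell apart.

### C. Proof techniques for achievability results

Our three new constructions share two properties. Each jamming vector is harmful for only $o(K)$ keys, and James's observation is nearly independent of the key. If James is sufficiently myopic, the randomness of the message hides the key. Otherwise Alice adds a key-dependent *tag* of energy $\Theta(n_A)$, which her seed hides. To drown the tag, James must spend power about $\sigma^2/4$. Bob notices this expense, and the remaining power is too small to defeat the main codeword.

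## III. Comparison with other works

Logarithmic lower bounds on the key length against an omniscient jammer are due to Langberg [9] and Bhattacharya, Budkuley and Jaggi [10]. Sorting transmissions by the keys consistent with them is also familiar from authentication [11]. Those arguments use exact knowledge of the transmission. Theorem 2 shows that their conclusion can fail under observation noise of any fixed positive variance, and Theorem 1 gives the bound that replaces it. The first step of its proof uses the scale-and-babble attack of [1], [5], and develops the remark in [1, Sec. II-B] that James can sometimes decode whatever Bob can.

Using a few independent codebooks goes back to Ahlswede [12]. Against an oblivious jammer, Sarwate and Gastpar [13] use $K=\omega(n)$ Gaussian codebooks under maximal error. Boche and Nötzel [14] show, for finite-dimensional channels, that a constant number suffices for a fixed average error. Theorem 3 is a myopic counterpart of these results.

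Hiding an authentication key by wiretap coding is due to Lai, El Gamal and Poor [15]. Weak superimposed tags appear in [16], and private randomness is used for keyless authentication in [17], [18]. Pairwise decoding tests are standard for arbitrarily varying channels [19]. In authentication Bob may reject, whereas here he must decode. To our knowledge, the tradeoff $K\,n_A\asymp n$ and the short-key threshold are new.

## IV. Notation

Rates are in nats, and $n_{\rm key}$ and $n_A$ are in bits. We write $[M]=\{1,\dots,M\}$. Norms are Euclidean unless marked otherwise, and $\angle(u,v)$ is the angle between two vectors. The standard Gaussian measure is $\gamma$, and $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$. Asymptotic notation refers to $n\to\infty$ with $P,N,\sigma$ fixed, and $n$ is always taken sufficiently large.

## V. Preliminaries

**Unlimited key.** By [5] and [1, Sec. VII], every $C$ is at most $C_{\rm rand}=\frac12\ln(1+\Gamma)$, where
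$$
\Gamma=\min_{0\le\alpha\le\sqrt{N/(P+\sigma^2)}}\frac{(1-\alpha)^2P}{N-\alpha^2P}. \tag{1}
$$
For $N\le P^2/(P+\sigma^2)$, this gives $C_{\rm rand}=R_{\rm LD}$.

Let $C_J=\frac12\ln(1+P/\sigma^2)$. By (1), $C_{\rm rand}\le C_J$ if and only if $N\ge\alpha^2P+\max\{\alpha,1-\alpha\}^2\sigma^2$ for some $\alpha\ge0$. The right side is smallest at $\alpha_*=\min\{1/2,\sigma^2/(P+\sigma^2)\}$, where it equals
$$
N_0=\alpha_*^2P+(1-\alpha_*)^2\sigma^2. \tag{2}
$$

**Packings.** Let $A_n(N)$ be the largest number of points in a ball of radius $\sqrt{nP}$ whose pairwise distances exceed $2\sqrt{nN}$. Put $C_{\rm omni}(N)=\liminf\frac1n\ln A_n(N)$.

**Fact 1.** We have $C_{\rm omni}(N)>0$ for $N<P/2$, and $A_n(N)\le e^{o(n)}\max\{1,P/2N\}^{n/2}$ [2]. Moreover, $C_{\rm omni}$ is continuous.

For continuity, recall that a ball of fixed radius $\rho>1$ is covered by $n^{O(1)}\rho^n$ unit balls [20]. Hence $A_n(N)\le A_n(N')\le n^{O(1)}(N/N')^{n/2}A_n(N)$ for $N'<N$.

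**Basic tail bounds.**

**Fact 2.** Let $v$ be uniform on the sphere of radius $\sqrt E$ in $\mathbb R^d$, and fix $t\ne0$. Then $\mathbb E\,e^{\langle v,t\rangle}\le e^{E\|t\|^2/2d}$, and $\Pr(\angle(v,t)\le\phi)\le\sin^{d-1}\phi$ for $\phi\le\pi/2$. For $\epsilon<1$, the unit ball and unit sphere have $\epsilon$-nets of size at most $(3/\epsilon)^d$.

**Fact 3 ([21]).** Borel sets $A,B$ at distance at least $D$ satisfy $\gamma(A)\gamma(B)\le e^{-D^2/4}$.

**Types.** The *type* of a nonnegative vector $q\in\mathbb R^K$ with $\|q\|_1\le1$ is $(\lfloor20Kq(j)\rfloor)_{j\in[K]}$. There are at most $\binom{21K}{K}\le2^{21K}$ types. Two vectors of the same type are within $1/20$ in $\ell_1$.

**Hiding the key.** We say that the key is *hidden* if the joint law of $k$ and James's information is within $o(1)$, in total variation, of a law under which $k$ is uniform and independent of that information. In that case, a set of $o(K)$ keys chosen by James contains $k$ with probability $o(1)$, uniformly over his strategies.

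**Lemma 1.** Let $v$ be chosen uniformly from $T$ points on the sphere of radius $\sqrt E$ in $\mathbb R^d$. Put $\zeta=v+\sigma w$ and $I=\frac d2\ln(1+\frac E{d\sigma^2})$. Suppose $a\to\infty$ and $a^2/E\to\infty$.

1. If the points are independent and uniform and $\ln T\ge I+a$, then the law of $\zeta$ is within expected total variation $o(1)$ of its law for $v$ uniform on the sphere.
2. For any points, a list of at most $Te^{-I-a}$ indices computed from $\zeta$ contains the index of $v$ with probability $o(1)$.

**Lemma 2.** Fix $\delta>0$. Let $\mathcal V_1,\dots,\mathcal V_K$ each consist of $T$ points, all independent and uniform on the sphere of radius $\sqrt E$ in $\mathbb R^d$, with $d\le n$. Suppose that
$$
T\to\infty,\qquad \frac{K\ln T}{n}\to\infty,\qquad \lambda^2\ge\frac{2(1+\delta)E\ln T}{d},\quad\lambda>0 .
$$
Say that $t\in\mathbb R^d$ *exposes* $j$ if $|\langle v,t\rangle|>\lambda\|t\|$ for some $v\in\mathcal V_j$. Then there is $\eta=o(1)$ such that, with probability $1-e^{-\omega(n)}$, no $t$ exposes more than $\eta K$ keys.

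**Margin.** A sequence of codes has *margin* $\Delta=\Delta(n)$ if $P_e$ still tends to zero when an error is counted whenever $\mathrm{Dec}(y+\xi,k)\ne m$ for some $\|\xi\|\le\Delta$. This notion is used only in Theorem 4.

## VI. Formal statements of main results

We proceed from longer keys to shorter ones. The first statement is the list-and-hash method of [9], [10].

**Lemma 3.** If $N<P$ and $K/n\to\infty$, then $C\ge R_{\rm LD}$, even with $n_A=0$.

**Theorem 1.** Let $N>N_0$. If $K(n_A+1)=o(n)$, then $C=C_{\rm omni}(N)$. Achieving any rate above $\max\{0,\frac12\ln\frac P{2N}\}$ requires $K(n_A+1)=\Omega(n)$.

*Proof.* See Sec. VII.

**Theorem 2.** If $K\to\infty$ and $K(n_A+1)/n\to\infty$, then
$$C\ge C_{\rm omni}\big(\max\{N/2,\;N-\sigma^2/4\}\big).$$

*Proof.* See Sec. VIII.

By Fact 1, the two theorems meet on a region that is nonempty for every $0<\sigma^2<3P$.

**Corollary 1.** Let $\max\{P/2,(P+\sigma^2)/4\}<N<\min\{P,P/2+\sigma^2/4\}$ and $n_{\rm key}\to\infty$. If
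$$n_{\rm key}+\log_2(n_A+1)-\log_2n$$
tends to $-\infty$, then $C=0$. If it tends to $+\infty$, then $C>0$.

**Theorem 3.** If $N<N_0$ and $K\to\infty$, then $C=C_{\rm rand}$, even with $n_A=0$.

*Proof.* See Sec. IX.

The region where [1] achieves a positive $C_{\rm rand}$ with a logarithmic key is $N\le\max\{N_0,P^2/(P+\sigma^2)\}$. Theorem 3 covers $N<N_0$. Lemma 3 and Theorem 1 cover the part with $N>N_0$.

**Corollary 2.** Let $N_0<N\le P^2/(P+\sigma^2)$ and $n_A=0$. To achieve $C_{\rm rand}$, a key of $\log_2n+\omega(1)$ bits is sufficient and a key of $\log_2n-O(1)$ bits is necessary.

**Theorem 4.**

(a) If $N<P/2+\sigma^2/4$, $K\to\infty$ and $n_A=\Omega(n)$, then a positive rate is achievable, with margin $\Omega(\sqrt n)$.

(b) If $N>P/2+\sigma^2/4$ and $K=o(n)$, then for any $n_A$ no positive rate is achievable with a margin satisfying $\Delta^2/K\to\infty$.

*Proof.* See Sec. X.

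**Remark.** The hypothesis $K\to\infty$ cannot be dropped in general. Fixing the key gives a keyless code with error at most $KP_e$, and the keyless capacity is zero for $N>P(P+\sigma^2)/(2P+\sigma^2)$ [1, Sec. IX-B]. For example, take $P=\sigma^2=1$ and $N=0.7$. Neither unlimited private randomness alone nor $0.99\log_2n$ key bits alone give a positive rate. Yet $n^{0.9}$ private bits together with $0.11\log_2n$ key bits do.

## VII. Theorem 1: A lower bound on the key

A packing achieves $C_{\rm omni}(N)$ without error. For the converse, fix $0<N'<N$ and take codes with $P_e\to0$ and $K(n_A+1)=o(n)$. We show that
$$
M\le30\,K\,2^{21K}A_n(N'). \tag{3}
$$
The proof also applies along any subsequence of blocklengths. Both assertions then follow from Fact 1 on letting $N'\uparrow N$.

### A. James decodes under every key

By (2), there is $\sigma_1>\sigma$ with $\alpha_*^2P+(1-\alpha_*)^2\sigma_1^2<N$. Suppose James sends $-\alpha_*z$ plus independent Gaussian noise of variance $(1-\alpha_*)^2\sigma_1^2-\alpha_*^2\sigma^2>0$. This vector is legal with probability $1-o(1)$, and $y/(1-\alpha_*)$ is $x$ plus Gaussian noise of variance $\sigma_1^2$.

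James can produce such an observation for himself. With $\kappa^2=\sigma_1^2-\sigma^2$ and an independent standard Gaussian $g$, he forms
$$
z_1=z+\kappa g,\qquad z_2=z-(\sigma^2/\kappa)g .
$$
These are observations of $x$ with *independent* noises, of variances $\sigma_1^2$ and $\sigma_2^2=\sigma^2+\sigma^4/\kappa^2$. Put $\hat m_j=\mathrm{Dec}((1-\alpha_*)z_1,j)$ for $j\in[K]$. Reliability against the attack above gives
$$
\Pr(\hat m_k\ne m)=o(1). \tag{4}
$$

### B. James locates the codeword

Write $\omega=(m,k,r)$. Let $p_1$ and $p_2$ be its posterior laws given $z_1$ and given $(z_1,z_2)$, and let $\pi$ be the key marginal of $p_2$. James draws a fresh sample $\omega^*$ from $p_2$, with key $k^*$ and codeword $x^*$. His *view* is $V=(z_1,z_2,\omega^*)$. Put $\imath(\omega)=\ln(p_2(\omega)/p_1(\omega))$.

Condition on $z_1$, and let $f$ be the density of $z_2$. The joint density of $(\omega,\omega^*,z_2)$ is
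$$
p_1(\omega)\,p_1(\omega^*)\,\varphi_{\sigma_2}(z_2-x)\,\varphi_{\sigma_2}(z_2-x^*)/f(z_2).
$$
Also $e^{\imath(\omega)}=\varphi_{\sigma_2}(z_2-x)/f(z_2)$, and
$$\int\sqrt{\varphi_{\sigma_2}(u-x)\varphi_{\sigma_2}(u-x^*)}\,du=e^{-\|x-x^*\|^2/8\sigma_2^2}.$$
Therefore
$$
\mathbb E\exp\left(\frac{\|x-x^*\|^2}{8\sigma_2^2}-\frac{\imath(\omega)+\imath(\omega^*)}2\right)=1. \tag{5}
$$

We combine three observations.

- By Markov's inequality, the exponent in (5) exceeds $\ln50$ with probability at most $1/50$.
- Given $z_1$, at most $KT$ triples satisfy $m=\hat m_k$. By (4), the event $p_1(\omega)<1/(50KT)$ has probability at most $1/50+o(1)$. The same holds for $\omega^*$.
- By exchangeability of $\omega$ and $\omega^*$, we have $\pi(k^*)\le\pi(k)$ with probability at least $1/2$.

In the favourable case, $\imath(\omega)$ and $\imath(\omega^*)$ are both at most $\ln(50KT\pi(k))$. Using $\ln u\le u$ and $2\ln50<8$, we find that the event
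$$
F=\{m=\hat m_k,\ \|x-x^*\|\le\rho_k\},\qquad \rho_j^2=8\sigma_2^2\big(n_A+K\pi(j)+8\big),
$$
has probability at least $0.44-o(1)$. For every view,
$$
\sum_j\rho_j^2=8\sigma_2^2K(n_A+9)=o(n). \tag{6}
$$

Let $q_V(j)=\Pr(F,\,k=j\mid V)$. Let $\varepsilon(V)$ be the largest conditional error probability given $V$ over legal $s$. There are finitely many triples $\omega$, hence finitely many error patterns, so James can select a maximizing $s$ measurably. Thus $\mathbb E\,\varepsilon(V)\le P_e$.

Call $V$ *good* if $\|q_V\|_1\ge1/4$ and $\varepsilon(V)\le1/1000$. Since $\mathbb E\|q_V\|_1\ge0.43$, the first condition has probability at least $0.24$. Hence $\Pr(V\text{ is good})\ge1/5$.

### C. Pushing under all keys at once

**Claim.** Let $V,V'$ be good views, with primes marking the objects of $V'$. If $\|x^*-x^{*\prime}\|\le2\sqrt{nN'}$, then
$$
W:=\sum_{j:\ \hat m_j\ne\hat m_j'}\min\{q_V(j),q_{V'}(j)\}\le\frac1{100}.
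$$

*Proof.* Let $h_j$ have the law of $x-x^*$ given $V$, $F$ and $k=j$, with $h_j=0$ if $q_V(j)=0$. Define $h'_j$ likewise for $V'$. Let $a_j,a_j'$ be fair bits, and take all these variables independent. Put
$$
S=\sum_j(a_jh_j+a_j'h_j').
$$
Since $\|h_j\|\le\rho_j$ and $\|h_j'\|\le\rho_j'$, (6) gives $\mathbb E\|S-\mathbb ES\|^2=o(n)$, uniformly in $V,V'$.

Consider the attack $s=\frac12(x^{*\prime}-x^*)+S-\mathbb ES$ in view $V$, and the attack $s=\frac12(x^*-x^{*\prime})+S-\mathbb ES$ in view $V'$. Each is legal with probability $1-o(1)$. Their conditional error probabilities therefore sum to at most $2/1000+o(1)$.

Fix a key $j$ that contributes to $W$. In view $V$, condition on $F$, $k=j$ and $(a_j,a_j')=(0,1)$, an event of probability $q_V(j)/4$. The true offset $x-x^*$ takes the place of the missing $h_j$, so $y$ has the law of
$$
\tfrac12(x^*+x^{*\prime})+h_j+h_j'+\sum_{i\ne j}(a_ih_i+a_i'h_i')-\mathbb ES .
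$$
In view $V'$, conditioning on $F$, $k=j$ and $(a_j,a'_j)=(1,0)$ gives the same law. Bob holds key $j$ in both cases, but the correct outputs $\hat m_j$ and $\hat m_j'$ differ. The two error probabilities under these conditionings thus sum to at least one. Summing over $j$ gives $W/4\le2/1000+o(1)$. ∎

### D. Counting messages

For each type, choose a maximal family of good views whose vectors $q_V$ have that type and whose points $x^*$ are pairwise more than $2\sqrt{nN'}$ apart. Let $\mathcal M$ consist of all messages $\hat m_j$ of all chosen views. Then $|\mathcal M|\le K2^{21K}A_n(N')$.

By maximality, every good $V$ has a chosen $V'$ of the same type to which the Claim applies. Hence
$$
\Pr(m\in\mathcal M\mid V)\ge\sum_{j:\ \hat m_j=\hat m_j'}q_V(j)\ge\frac14-\frac1{20}-\frac1{100}>\frac16 .
$$
So $|\mathcal M|/M\ge1/30$, which proves (3). ∎

## VIII. Theorem 2: Trading key for private randomness

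Put $\ell_n=K(n_A+1)/n$. At blocklengths where $n_A+1\le\sqrt{\ell_n}$, we have $K/n\ge\sqrt{\ell_n}$. There Lemma 3 suffices, since $C_{\rm omni}(N/2)\le\max\{0,R_{\rm LD}\}$ by Fact 1. We may therefore assume $n_A\to\infty$.

Discard just enough key bits that $K\le n$, and then just enough private bits that $n_A\le n/\sqrt K$. With $b=\ln T$, we now have
$$
K\to\infty,\qquad b\to\infty,\qquad Kb/n\to\infty,\qquad b=o(n).
$$

### A. Coding scheme

**Codebook construction.** Let $R>0$ be below the claimed bound and $M=\lceil e^{nR}\rceil$. By Fact 1 and scaling, there are $P'<P$, $N'>\max\{N/2,N-\sigma^2/4\}$ and points $u_1,\dots,u_M$ with
$$
\|u_m\|^2\le nP',\qquad \|u_m-u_{m'}\|>2\sqrt{nN'}\quad(m\ne m'). \tag{7}
$$
Choose $0<\theta<\sigma/2$ with $N-\theta^2<N'$. Then choose $\delta\in(0,1/2)$ and define $E,\lambda$ so that
$$
\frac\theta\sigma\cdot\frac{1+\delta}{1-\delta}<\frac12-\delta,\qquad E=2\sigma^2(1-\delta)b,\qquad \lambda=\frac{1+\delta}{1-\delta}\cdot\frac E{\sigma\sqrt n}. \tag{8}
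$$
For each message $m$ and key $j$, draw a set $\mathcal V_{m,j}$ of $T$ independent uniform tags on the sphere of radius $\sqrt E$.

**Encoder.** Alice sends $u_m+v$, where $v$ is the $r$th tag of $\mathcal V_{m,k}$. The power constraint holds because $E=o(n)$.

**Decoder.** The *candidates* are the messages $m'$ with $\|y-u_{m'}\|\le\sqrt{nN}+\sqrt E$. To compare candidates $m_1$ and $m_2$, let $\Pi$ be the projection onto the orthogonal complement of $u_{m_1}-u_{m_2}$. Put $y^\perp=\Pi(y-u_{m_1})=\Pi(y-u_{m_2})$.

- If $\|y^\perp\|\ge\theta\sqrt n$, the candidate whose point $u_{m_i}$ is nearer to $y$ wins.
- Otherwise, the candidate with the larger score $\max_{v'\in\mathcal V_{m_i,k}}\langle v',y^\perp\rangle$ wins.

Bob outputs a candidate that wins all its comparisons, if there is one.

### B. Properties of the tags

We reveal $m$ to James, so that his observation amounts to $v+\sigma w$. The following properties hold with probability $1-o(1)$, and we fix tags that have all three.

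1. *The key is hidden.* In Lemma 1, $I\le E/2\sigma^2=(1-\delta)b$. Apply part 1 with $a=\delta b$, average over $(m,j)$, and use Markov's inequality.
2. *For every $m$, no vector exposes more than $\eta K=o(K)$ keys of $(\mathcal V_{m,j})_j$.* This is Lemma 2 with a union bound over $m$.
3. *Each pair $m\ne m'$ collides under at most $J$ keys, for a constant $J$.* Here a collision under $j$ means that $|\langle v,v'\rangle|>\delta E$ for some $v\in\mathcal V_{m,j}$ and $v'\in\mathcal V_{m',j}$. By Fact 2 it has probability at most $2T^2e^{-\delta^2n/2}\le e^{-\delta^2n/3}$, independently over $j$. For large $J$, $M^2K^Je^{-J\delta^2n/3}\to0$.

### C. The probability of error

Call $m'\ne m$ a *rival* if $u_{m'}$ is within $\rho=\sqrt{nN}+2\sqrt E$ of $u_m+s$. The true message is a candidate, and every other candidate is a rival. If there are $L$ rivals, summing their squared pairwise distances gives $4nN'L(L-1)\le2L^2\rho^2$. Since $N<2N'$, this bounds $L$ by a constant.

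For a rival $m'$, let $f$ be the unit vector along $u_m-u_{m'}$ and let $t=\Pi s$. Call a key *bad* if, for some rival, the pair $m,m'$ collides under it, or $f$ or $t$ exposes it in the tags of $m$ or $m'$. There are at most $L(J+4\eta K)=o(K)$ bad keys. They are determined by $(m,s)$, so $k$ is bad with probability $o(1)$.

Suppose $k$ is not bad, and compare $m$ with a rival. We have $y^\perp=t+\Pi v$.

If $\|y^\perp\|\ge\theta\sqrt n$, then $\|t\|\ge\theta\sqrt n-\sqrt E$. Hence
$$
|\langle y-u_m,f\rangle|\le\sqrt{nN-\|t\|^2}+\sqrt E<\sqrt{nN'},
$$
and $m$ wins by (7).

Otherwise $\|t\|\le\theta\sqrt n+\sqrt E$, so $\lambda\|t\|\le(\frac12-\delta)E$ by (8). For the true tag $v$ and every $v'\in\mathcal V_{m',k}$,
$$
\begin{aligned}
\langle v,y^\perp\rangle&=\langle v,t\rangle+E-\langle v,f\rangle^2\ge(\tfrac12+\delta)E-\lambda^2,\\
\langle v',y^\perp\rangle&=\langle v',t\rangle+\langle v',v\rangle-\langle v',f\rangle\langle v,f\rangle\le\tfrac12E+\lambda^2 .
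\end{aligned}
$$
Since $\lambda^2=O(E^2/n)=o(E)$, the message $m$ wins again. ∎

## IX. Theorem 3: The sufficiently myopic regime

### A. Coding scheme

We may assume $K\le n$. Fix $C_J<R<C_{\rm rand}$. For each key, draw $M=\lceil e^{nR}\rceil$ independent uniform codewords on the sphere of radius $\sqrt{nP}$. Bob outputs the message whose codeword under $k$ makes the smallest angle with $y$. By part 1 of Lemma 1, the key is hidden with probability $1-o(1)$.

### B. Geometry

Take acute angles $\psi,\phi$ with $\sin\psi=e^{-C_J}$ and $e^{-C_{\rm rand}}<\sin\phi<e^{-R}$. Then $\angle(x,z)\to\psi$ in probability, and $\tan^2\phi>1/\Gamma$.

There is an acute $\psi_1<\psi$ such that, for every codeword $x$ and legal $s$,
$$
\langle x,s\rangle\ge-n\sqrt{PN}\cos\psi_1\quad\Longrightarrow\quad\angle(x,x+s)\le\phi\ \text{ and }\ \|x+s\|=\Omega(\sqrt n). \tag{9}
$$
To see this, write $s=-\alpha x+s^\perp$ with $s^\perp\perp x$. The hypothesis says $\alpha\le\sqrt{N/P}\cos\psi_1$. For $\alpha<1$, the angle is acute and its squared tangent is at most $(N-\alpha^2P)/((1-\alpha)^2P)$. By (1), this bound is at most $1/\Gamma$ for
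$$0\le\alpha\le\sqrt{N/P}\cos\psi=\sqrt{N/(P+\sigma^2)}<1.$$
For $\alpha<0$ it is at most its value at $0$. Continuity now gives (9).

Fix $\psi_2\in(\psi_1,\psi)$. Choose $\delta>0$ so small that $\phi+\delta$ and $\psi+2\delta$ are acute and $e^R\sin(\phi+\delta)\sin(\psi+2\delta)<\sin\psi$.

### C. The probability of error

Round $z/\|z\|$ to a point $\hat z$ of an $\epsilon$-net of the unit sphere. Round $s$ to a point $\hat s$ of an $\epsilon\sqrt n$-net of the legal ball. For constant $\epsilon$, there are $e^{O(n)}$ pairs $(\hat z,\hat s)$. Call a codeword $x$ *fragile* for such a pair if either

- $\langle x,\hat s\rangle\le-n\sqrt{PN}\cos\psi_2$; or
- $\angle(x,\hat z)\le\psi+2\delta$, and another codeword with the same key is within angle $\phi+\delta$ of $x+\hat s\neq0$.

Take $\epsilon$ small enough. By (9), if $\angle(x,z)\le\psi+\delta$ and Bob errs, then the transmitted codeword is fragile.

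Fix a pair. By Fact 2, a given codeword is fragile with probability at most
$$
\sin^{n-1}\psi_2+M\sin^{n-1}(\psi+2\delta)\sin^{n-1}(\phi+\delta)\le e^{-n(C_J+2c)}
$$
for a constant $c>0$. Call a key *weak* if more than $Me^{-n(C_J+c)}$ of its codewords are fragile. Keys are weak independently, each with probability at most $e^{-cn}$. For a large constant $J$, we have $e^{O(n)}K^Je^{-cJn}\to0$. We can therefore fix a code in which the key is hidden and every pair has at most $J$ weak keys.

James determines the pair, so $k$ is weak with probability at most $J/K+o(1)$. The fragile codewords of the other keys form a list of size at most $KMe^{-n(C_J+c)}$ that James can compute. By part 2 of Lemma 1, it contains the transmitted codeword with probability $o(1)$. Thus $P_e\le J/K+o(1)\to0$. ∎

## X. Theorem 4: The threshold $P/2+\sigma^2/4$

### A. Achievability

When $N\ge P$, the number of rivals in Sec. VIII is no longer bounded. We instead let the tag identify the message by itself, on separate coordinates.

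Choose $0<2N'<P'<P$ and $0<\theta<\sigma/2$ with $N-\theta^2<N'$. Choose $\delta$ as in (8). Assume $K\le n$, and use $\lfloor\beta n\rfloor$ private bits, where the constant $\beta>0$ is sufficiently small in terms of the preceding constants. Define $b=\ln T$, $E$ and $\lambda$ as before, so that $E=\Theta(\beta n)$.

Let $d=n-\lfloor\delta n\rfloor$. By Fact 1 and scaling, for small $R>0$ there are $M=\lceil e^{nR}\rceil\le e^{\delta b}$ points in $\mathbb R^{n-d}$ that satisfy (7). Draw the tag sets $\mathcal V_{m,j}$ in $\mathbb R^d$, and put $\mathcal V_j=\bigcup_m\mathcal V_{m,j}$. Alice sends $(u_m,v)$, which meets the power constraint for small $\beta$.

With probability $1-o(1)$, the following hold.

1. The key is hidden, exactly as in Sec. VIII-B.
2. Every vector exposes only $o(K)$ keys of $(\mathcal V_j)_j$. Lemma 2 applies because $\ln(MT)\le(1+\delta)b$ and $d\ge(1-\delta)n$.
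3. Distinct tags in the same $\mathcal V_j$ have inner product at most $\delta E$. Indeed, $K(MT)^2e^{-\delta^2d/2}\to0$ for small $\beta$.

Given $(y_1,y_2)$, Bob outputs the message of the point $u_{m'}$ nearest to $y_1$ if $\|y_2\|\ge\theta\sqrt n$. Otherwise he outputs the message of the tag in $\mathcal V_k$ that has the largest inner product with $y_2$.

Let $s=(s_1,s_2)$, and let $y$ include an arbitrary extra perturbation of norm at most $\Delta=\delta\sqrt E/4$. Then $\|y_2\|$ and $\|s_2\|$ differ by at most $2\sqrt E$. With probability $1-o(1)$, $s_2$ does not expose $k$.

In Bob's first case, $\|y_1-u_m\|\le\sqrt{nN-\|s_2\|^2}+\Delta<\sqrt{nN'}$ for small $\beta$, so he is correct. In the second case, $\lambda\|s_2\|\le(\frac12-\delta)E$ for small $\beta$. The true tag then has inner product at least $(\frac12+\frac{3\delta}4)E$ with $y_2$, while every other tag of $\mathcal V_k$ has at most $(\frac12+\frac\delta4)E$. He is correct again. ∎

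### B. Proof of converse: reflection

Suppose that codes of positive rate have margin $\Delta$, with $\Delta^2/K\to\infty$ and $K=o(n)$.

**Decoding regions.** Let $G_{j,m}$ be the closure of the set of $y$ whose entire $\Delta$-ball decodes to $m$ under key $j$. Let $G^+_{j,m}$ be its closed $\Delta/2$-neighbourhood. For fixed $j$, the sets $G^+_{j,m}$ are at mutual distance at least $\Delta$.

Fix $a\in\mathbb R^n$ and put $\epsilon=e^{-\Delta^2/8\sigma^2}$. By Fact 3, of any two sets at distance at least $\Delta/2$, one contains $(a+\sigma w)/2$ with probability at most $\epsilon$. Since $w$ and $-w$ have the same law,
$$
\gamma\big\{w:\ \tfrac12(a-\sigma w)\in G_{j,m},\ \ \tfrac12(a+\sigma w)\notin G^+_{j,m}\big\}\le\epsilon. \tag{10}
$$
Let $\Lambda(a,j)$ be the first message $\mu$ that maximizes the probability of $(a+\sigma w)/2\in G^+_{j,\mu}$. Then
$$
\gamma\big\{w:\ \tfrac12(a+\sigma w)\in G^+_{j,\mu}\text{ for some }\mu\ne\Lambda(a,j)\big\}\le3\epsilon. \tag{11}
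$$
Indeed, if the largest probability exceeds $\epsilon$, the others total at most $\epsilon$. If it does not, a total above $3\epsilon$ would let us split the sets into two groups of probability above $\epsilon$ each, which is impossible.

**The attack.** Let $\pi_z$ be the posterior law of the key given $z$, and let $\tau(z)$ be its type. James draws a fresh $z'$ from the law of $z$ conditioned on that type. He then draws a decoy $x^\circ$ from the posterior law of the codeword given $z'$. He sends $s=(x^\circ-z)/2$ if this is legal, in which case $y=\frac12(x+x^\circ-\sigma w)$. Otherwise he sends $0$.

The decoy depends on $w$ only through the type. We can generate one decoy for each type in advance, independently of $(m,k,x,w)$, and take a union bound over types. Thus an event that has $\gamma$-measure at most $\epsilon'$ in $w$ for each fixed $(m,k,x,x^\circ)$ has probability at most $2^{21K}\epsilon'$.

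Put $\nu=2N-P-\sigma^2/2>0$, and note that $K2^{21K}\epsilon\to0$. With probability $1-o(1)$, the following hold.

- **(A)** If $\|z-x^\circ\|^2\le4nN$, then $\frac12(z+x^\circ)\in G^+_{k,m}$. This follows from the margin and (10).
- **(B)** For all $j$ and $\mu$, if $\frac12(z+x^\circ)\in G^+_{j,\mu}$, then $\mu=\Lambda(x+x^\circ,j)$. This follows from (11).
- **(C)** $\|z-x^\circ\|^2\le\|x-x^\circ\|^2+n(\sigma^2+\nu)$. For fixed $x$ and $x^\circ$, this fails with probability $e^{-\Omega(n)}$.

**Giving both sides the same key.** Given their common type, $z$ and $z'$ are independent and identically distributed. Given $(z,z')$, draw $(k,k')$ from a maximal coupling of $\pi_z$ and $\pi_{z'}$, so that $k=k'$ with conditional probability at least $19/20$. Draw $m$ from its posterior given $(z,k)$ and $m'$ from its posterior given $(z',k')$. Draw codewords $\tilde x$ and $\tilde x'$ from the posteriors given $z$ alone and $z'$ alone. All these draws use independent randomness.

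Both $(m,k,z,\tilde x')$ and $(m',k',z',\tilde x)$ have the law of the tuple $(m,k,z,x^\circ)$ in the attack, so (A) applies to both. Both $(\tilde x,z,\tilde x')$ and $(\tilde x',z',\tilde x)$ have the law of $(x,z,x^\circ)$, so (B) and (C) apply to both.

The vectors $\tilde x,\tilde x'$ are conditionally independent and identically distributed given the type, so $\mathbb E\|\tilde x-\tilde x'\|^2\le2nP$. By Markov's inequality, $\|\tilde x-\tilde x'\|^2\le n(2P+\nu)$ with probability at least $\nu/(2P+\nu)$.

Suppose this happens, $k=k'$, and (A)–(C) hold on both sides. By (C), both $\|z-\tilde x'\|^2$ and $\|z'-\tilde x\|^2$ are at most $4nN$. Then (A) and (B) give
$$
m=\Lambda(\tilde x+\tilde x',k)=m'.
$$
Hence $\liminf\Pr(m=m')>0$.

On the other hand, $\pi_{z'}(k')<1/(nK)$ has probability at most $1/n$. If $\pi_{z'}(j')\ge1/(nK)$, the coupling gives $(j,j')$ mass at most $\pi_z(j)\le nK\,\pi_z(j)\pi_{z'}(j')$. Under the product coupling of the keys, $m$ and $m'$ are independent given the type, and they agree with probability
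$$
\sum_\tau\sum_\mu\Pr(m=\mu,\tau)\Pr(m=\mu\mid\tau)\le2^{21K}/M .
$$
Thus $\Pr(m=m')\le1/n+nK2^{21K}/M\to0$, a contradiction. ∎

## XI. Concluding remarks/future directions

The logarithmic key of [1] can be replaced by any growing key when $N<N_0$. When $N>N_0$, beating sphere packing with fewer than $\log_2n-O(1)$ key bits requires private randomness, and Corollary 1 gives the exact exchange rate on an open region. Several questions remain.

1. We have not proved Theorem 4(b) for decoders without a margin, although we expect it to hold. The other results make no such assumption.
2. Is the rate in Theorem 2 optimal when $N>N_0$, $\sigma^2\le2N$, and both $K$ and $n_A$ are $o(n)$?
3. The boundary cases $N=N_0$, $N=P/2+\sigma^2/4$ and $K(n_A+1)=\Theta(n)$ are not settled here.

## Appendix: Proofs of basic lemmas

### A. Proof of Lemma 1

Let $\varsigma=E/(d\sigma^2)$, let $Q$ be the density of $\mathcal N(0,\sigma^2(1+\varsigma)I)$, and put $\jmath=\ln(\varphi_\sigma(\zeta-v)/Q(\zeta))$. Given $v$, this variable has mean $I$ and variance
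$$\frac{d\varsigma(\varsigma+2)}{2(1+\varsigma)^2}\le \frac E{\sigma^2}.$$
By Chebyshev's inequality, $\Pr(\jmath>I+a/3)=o(1)$.

For part 2, the probability that the index is listed and $\jmath\le I+a/3$ is at most
$$\frac1T\int Q(\zeta)\,e^{I+a/3}\cdot Te^{-I-a}\,d\zeta=e^{-2a/3}.$$

For part 1, let $\bar Q$ be the output density for a uniform input on the sphere, and put $\imath=\ln(\varphi_\sigma(\zeta-v)/\bar Q(\zeta))$ under that input. The soft-covering lemma [22], [23] bounds the expected total variation by $\Pr(\imath>u)+\frac12\sqrt{e^u/T}$, for every $u$. Now $\imath=\jmath+\ln(Q/\bar Q)$, and $\Pr(\ln(Q/\bar Q)>a/3)\le e^{-a/3}$ by Markov's inequality. Take $u=I+2a/3$. ∎

### B. Proof of Lemma 2

Let $\eta\to0$ so slowly that $\eta\ln T\to\infty$ and $\eta K\ln T/n\to\infty$. Put $J=\lceil\eta K\rceil$. If some $t$ exposes $J$ keys, then some signed sum $S$ of $J$ points from distinct sets has $\|S\|>J\lambda$. There are at most $2^K(2T)^J$ such sums.

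Choose $\epsilon\in(0,1)$ with $(1-\epsilon)^2(1+\delta)=1+\delta/2$. If $\|S\|>J\lambda$, some point $f$ of an $\epsilon$-net of the unit sphere has $\langle S,f\rangle>(1-\epsilon)J\lambda$. For a fixed sum and a fixed $f$, Fact 2 bounds the probability of this by
$$\exp\left(-\frac{(1-\epsilon)^2J\lambda^2d}{2E}\right)\le T^{-(1+\delta/2)J}.$$
The failure probability is therefore at most $4^K(3/\epsilon)^nT^{-\delta\eta K/2}=e^{-\omega(n)}$. ∎

### C. Proof of Lemma 3

Fix $0<R<R_{\rm LD}$ and $M=\lceil e^{nR}\rceil$. Let $q\le n$ be a power of two with $q\to\infty$ and $K/(q^2n)\to\infty$. By [1, Appendix D], there is a code with $Mq$ codewords that has at most a constant number $L$ of them in each ball of radius $\sqrt{nN}$.

Draw independent uniform maps $H_i:[M]\to\mathbb Z_q$ for $i\in[K/q]$. By Chernoff's bound, except with probability $M^2qe^{-K/3q^2}=o(1)$, each equation $H_i(m')-H_i(m)=c$ with $m'\ne m$ holds for at most a fraction $2/q$ of the indices $i$.

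Read the key as a pair $(i,a)$ with $a\in\mathbb Z_q$. Alice encodes $(m,H_i(m)+a)$. Bob lists the codewords within $\sqrt{nN}$ of $y$ and keeps those consistent with the key. The transmitted pair, and hence the list, is independent of $i$. Each wrong entry therefore survives with probability at most $2/q$, and $P_e\le2L/q\to0$. ∎
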